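\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\subspan}{span}
\DeclareMathOperator{\range}{range}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A short convergence analysis of preconditioned steepest descent
with implicit deflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two main theorems of Cai, Bai, Pask and Sukumar on
preconditioned steepest descent with implicit deflation (PSD-id) for
Hermitian-definite generalized eigenvalue problems. As in their work, the
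deflated eigenvectors are exact, and the preconditioners may vary and need only
be positive definite on the undeflated part of the problem. Both theorems
follow from one Cauchy--Schwarz inequality, with one trial vector for each, and
both come out stronger. If the initial Rayleigh quotient lies below the next
larger eigenvalue and the effective condition numbers of the preconditioners
are bounded, we obtain convergence with an explicit linear rate. The
nonasymptotic estimate of Samokish type is obtained without one of its
remainder terms and under a weaker localization condition. A third trial vector
gives superlinear convergence, from the same initial range, for
shift-and-invert preconditioners whose shifts tend to the wanted eigenvalue
from below.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $H$ and $S$ be Hermitian matrices of order $n$, with $S$ positive definite.
The eigenvalue problem
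\begin{equation}\label{eq:ghep}
Hu=\lambda Su
\end{equation}
has real eigenvalues $\lambda_1\le\dots\le\lambda_n$ and $S$-orthonormal
eigenvectors $u_1,\dots,u_n$. Once $U_{i-1}=[u_1\ \cdots\ u_{i-1}]$ is
available, $\lambda_i$ can be found by minimizing the Rayleigh quotient
$\rho(u)=u^HHu/u^HSu$ over the vectors that are $S$-orthogonal to $U_{i-1}$.
The PSD-id method does this by preconditioned steepest descent. It enforces the
constraint by keeping $U_{i-1}$ in the Rayleigh--Ritz basis.

\medskip

Steepest descent for eigenvalues was analyzed by Hestenes and Karush \cite{HK}
and by Faddeev and Faddeeva \cite{FF}, and in block form by Longsine and
McCormick \cite{LM}. Samokish \cite{Sam} estimated the rate of the
preconditioned method, and Ovtchinnikov \cite{Ovt06} gave a nonasymptotic form
of that estimate. (Our account of these two papers follows \cite{CBPS,Ney}.)
Cai, Bai, Pask and Sukumar \cite{CBPS} extended the theory to PSD-id with
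variable and possibly indefinite preconditioners. They prove two main results.
Their Theorem~3.1 gives convergence, without a rate. Its proof solves the
characteristic equation of the projected $2$-by-$2$ problem, estimates three
quantities in the root, and ends with an argument by contradiction. Their
Theorem~3.2 is the estimate of Samokish type, and has a separate proof.

Other approaches are available. Limit point arguments give convergence to some
eigenvalue, but no rate; see, for example, \cite{BL}. Neymeyr \cite{Ney} proved
a sharp rate for spectrally equivalent preconditioners by a reduction to three
dimensions and a geometric analysis there. Zhou, Bai, Cai and Neymeyr
\cite{ZBCN} carried estimates of that kind over to implicit deflation.

\medskip

In this paper we derive both theorems of \cite{CBPS} from one observation.
Write the Rayleigh quotient of a trial vector $z$, shifted by $\lambda_i$, as
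$z^HAz/z^Hz$ with $A\ge0$. In the denominator, replace $z$ by its component
along the current iterate. The denominator then involves only a \emph{linear}
function of $z$, and what remains is the error of a Richardson step for a
linear system. A trial vector that makes this linear function equal to one
gives the convergence theorem, with an explicit rate
(Theorem~\ref{thm:conv}). For Samokish's trial vector, one term of the linear
function is positive and can be discarded. This gives the rate estimate with
one remainder term fewer (Theorem~\ref{thm:rate}). We need no formula for the
Ritz value, no compactness argument, and no estimate of the length of the
search direction. No result from the literature is used beyond textbook linear
algebra.

\medskip

Several ingredients are not ours. The trial vector in Theorem~\ref{thm:rate}
and the triangle inequality for its numerator are those of \cite{CBPS}, where
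the argument is credited to \cite{Sam,Ovt06}. Knyazev
\cite[\S\S1.1,\,1.3]{Kny} uses the seminorm defined by $A$ to compare
eigensolvers with linear solvers, normalizing against the exact eigenvector.
Corrections orthogonal to the current iterate are the basis of the
Jacobi--Davidson method \cite{SV}, and are used in the convergence analyses of
Notay \cite{Not} and Ovtchinnikov \cite{Ovt08}. Our contribution is the short
common proof and the resulting improvement of the statements in \cite{CBPS}. We
do not claim that the bounds are sharp.

\medskip

Section~\ref{sec:alg} states the method and writes one step in eigenvector
coordinates. Section~\ref{sec:analysis} proves the two main theorems.
Section~\ref{sec:opt}, which is not needed for them, treats shift-and-invert
preconditioning, and section~\ref{sec:conclusion} concludes. Statement numbers
in \cite{CBPS} refer to the arXiv version.

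\section{Algorithm}\label{sec:alg}

Fix $i$ with $\lambda_i<\lambda_n$, and let $\lambda_+$ be the smallest
eigenvalue greater than $\lambda_i$. Multiple eigenvalues are allowed. We write
$\|\cdot\|$ for the Euclidean and spectral norms, $\|u\|_S^2=u^HSu$, and
$\kappa(\cdot)$ for the spectral condition number.

As in \cite[(2.1)]{CBPS}, we assume that the starting vector satisfies
$U_{i-1}^HSu_{i;0}=0$ and $\|u_{i;0}\|_S=1$. Put $\lambda_{i;0}=\rho(u_{i;0})$.
For $j=0,1,\dots$, the PSD-id method proceeds as follows.
\begin{enumerate}
\item Form $r_{i;j}=(H-\lambda_{i;j}S)u_{i;j}$ and
$p_{i;j}=-K_{i;j}r_{i;j}$, where $K_{i;j}$ is the preconditioner.
\item Let $(\lambda_{i;j+1},u_{i;j+1})$ be the $i$th Ritz pair of $(H,S)$ in the
range of $[U_{i-1}\ u_{i;j}\ p_{i;j}]$, with $\|u_{i;j+1}\|_S=1$.
\end{enumerate}
In case of a tie with $\lambda_{i-1}$, the Ritz vector is taken $S$-orthogonal
to $U_{i-1}$. If $r_{i;j}=0$, the sequence is constant from then on.

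\begin{definition}[\cite{CBPS}]
Let $V=[u_i\ \cdots\ u_n]$. The preconditioner $K_{i;j}$ is \emph{effectively
positive definite} if $K^c_{i;j}=V^HSK_{i;j}SV$ is Hermitian positive definite.
\end{definition}

Put $\epsilon_{i;j}=\lambda_{i;j}-\lambda_i$. When a single step is considered,
we abbreviate
\[
A=\diag(\lambda_i,\dots,\lambda_n)-\lambda_iI,\qquad B=K^c_{i;j},\qquad
\epsilon=\epsilon_{i;j},\qquad \epsilon'=\epsilon_{i;j+1}.
\]
Then $A\ge0$, and its eigenvalues on $\mathcal R=\range(A)$ lie between
\[
g=\lambda_+-\lambda_i\qquad\text{and}\qquad L=\lambda_n-\lambda_i .
\]

\begin{proposition}\label{prop:step}
Let $K_{i;j}$ be effectively positive definite and $u_{i;j}=Vx$ with $\|x\|=1$.
Put $r=Ax-\epsilon x$. Then $\epsilon=x^HAx$,
$\|r_{i;j}\|_{S^{-1}}=\|r\|$, $u_{i;j+1}\in\range(V)$, and
\begin{equation}\label{eq:min}
\epsilon'=\min_{0\ne z\in\subspan\{x,Br\}}\frac{z^HAz}{z^Hz}.
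\end{equation}
In particular $0\le\epsilon'\le\epsilon$. If $r\ne0$, the basis in step~2 has
full rank.
\end{proposition}

\begin{proof}
From $V^HSV=I$ and $(H-\lambda_iS)V=SVA$ we get $\epsilon=x^HAx$ and
$r_{i;j}=SVr$. The $S$-orthogonal projection of $p_{i;j}$ onto $\range(V)$ is
$VV^HSp_{i;j}=-VBr$. So the search space is the sum of $\range(U_{i-1})$ and
$V\subspan\{x,Br\}$, which are both $S$- and $H$-orthogonal to each other. The
first summand has the Ritz values $\lambda_1,\dots,\lambda_{i-1}$, and those of
the second are at least $\lambda_i$. Hence the $i$th Ritz pair is the lowest
one of the second summand, which is \eqref{eq:min}. If $r\neq0$, then
$r^Hx=0<r^HBr$, so $x$ and $Br$ are independent.
\end{proof}

By induction, the proposition applies at every step.

\section{Convergence analysis}\label{sec:analysis}

Keep the notation of Proposition~\ref{prop:step}, and put
\[
v=A^{1/2}x,\qquad\text{so that}\qquad v\in\mathcal R,\quad\|v\|=\sqrt\epsilon .
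\]
The analysis rests on the following inequality.

\begin{lemma}\label{lem:key}
For every $z\in\subspan\{x,Br\}$,
\begin{equation}\label{eq:key}
\sqrt{\epsilon'}\;|x^Hz|\le\|A^{1/2}z\|.
\end{equation}
\end{lemma}

\begin{proof}
We have $|x^Hz|\le\|z\|$, and $\sqrt{\epsilon'}\,\|z\|\le\|A^{1/2}z\|$ by
\eqref{eq:min}.
\end{proof}

We also use the usual bound for a Richardson step. If a Hermitian matrix $C$
maps $\mathcal R$ into itself, and its eigenvalues there lie in $[a,b]$ with
$a>0$, then
\begin{equation}\label{eq:rich}
\Bigl\|\Bigl(I-\frac{2}{a+b}\,C\Bigr)v\Bigr\|\le\frac{b-a}{b+a}\sqrt\epsilon ,
\end{equation}
because $|1-2\mu/(a+b)|\le(b-a)/(b+a)$ for $\mu\in[a,b]$.

\subsection{Convergence results}

The first theorem contains \cite[Theorem~3.1]{CBPS} and adds a rate.

\begin{theorem}\label{thm:conv}
Suppose that $\lambda_{i;0}<\lambda_+$ and that every $K_{i;j}$ is effectively
positive definite. Then
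\begin{equation}\label{eq:linear}
\epsilon_{i;j+1}\le\Bigl(\frac{\omega_j-1}{\omega_j+1}\Bigr)^2\epsilon_{i;j},
\qquad
\omega_j=\kappa(K^c_{i;j})\,\frac{\lambda_n-\lambda_i}{\lambda_+-\lambda_{i;j}} .
\end{equation}
If also $q=\sup_j\kappa(K^c_{i;j})<\infty$, then the following hold, each at
least at a geometric rate.
\begin{itemize}
\item[(a)] $\lambda_{i;j}\to\lambda_i$.
\item[(b)] $\|r_{i;j}\|_{S^{-1}}\to0$, and the $S$-angle between $u_{i;j}$ and
the eigenspace of $\lambda_i$ tends to zero. For simple $\lambda_i$, this says
that $u_{i;j}$ converges to $u_i$ in direction.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Pi=I-xx^H$, so that $r=\Pi A^{1/2}v$. For real $t$, the vector
$z=x-t\,\Pi Br$ lies in $\subspan\{x,Br\}$ and has $x^Hz=1$. So \eqref{eq:key}
reads
\begin{equation}\label{eq:W}
\sqrt{\epsilon'}\le\|(I-tW)v\|,\qquad W=A^{1/2}\,\Pi B\Pi\,A^{1/2}.
\end{equation}
The matrix $A^{1/2}\Pi A^{1/2}=A-vv^H$ lies between $(g-\epsilon)I$ and $LI$ on
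$\mathcal R$, and $\epsilon\le\epsilon_{i;0}<g$. Hence the eigenvalues of $W$
on $\mathcal R$ lie between
\[
a=\lambda_{\min}(B)\,(g-\epsilon)>0\qquad\text{and}\qquad b=\lambda_{\max}(B)\,L .
\]
Since $b/a=\omega_j$, \eqref{eq:rich} gives \eqref{eq:linear}.

Part (a) follows because $\omega_j\le qL/(g-\epsilon_{i;0})$ for all $j$. Part
(b) follows from (a), because $\|r\|^2\le x^HA^2x\le L\epsilon$ and the
component of $x$ in $\mathcal R$ has squared norm at most $\epsilon/g$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:W} does not need $\lambda_{i;0}<\lambda_+$. Since
$0\le W\le bI$, the choice $t=1/b$ gives
$\epsilon'\le v^H(I-W/b)v=\epsilon-r^HBr/b$. Thus
\[
\lambda_{i;j}-\lambda_{i;j+1}\ge
\frac{\|r_{i;j}\|_{S^{-1}}^2}{\kappa(K^c_{i;j})\,(\lambda_n-\lambda_i)} .
\]
This implies \cite[Lemma~3.1]{CBPS}, whose lower bound is at most the same
expression with $\kappa^2$ in place of $\kappa$. If $q<\infty$, summing over
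$j$ shows that the residuals tend to zero. The decreasing sequence
$\lambda_{i;j}$ then tends to some $\lambda_k$ with $k\ge i$, wherever it
starts.
\end{remark}

\subsection{Rate of convergence}

We recall the constants of \cite{CBPS}. With $P=I-U_{i-1}U_{i-1}^HS=VV^HS$, let
\[
M=P^H(H-\lambda_iS)P=SVAV^HS .
\]
Let $\Gamma$ and $\gamma$ be the largest and smallest positive eigenvalues of
$K_{i;j}M$, and put
\begin{gather*}
\Delta=\frac{\Gamma-\gamma}{\Gamma+\gamma},\qquad \tau=\frac2{\Gamma+\gamma},\\
\theta_{i;j}=\|S^{1/2}K_{i;j}MK_{i;j}S^{1/2}\|,\qquad
\delta_{i;j}=\|S^{1/2}K_{i;j}S^{1/2}\| .
\end{gather*}

\begin{theorem}\label{thm:rate}
Let $K_{i;j}$ be effectively positive definite, and put
$\eta=\tau\sqrt{\theta_{i;j}\epsilon_{i;j}}$. Then
\begin{equation}\label{eq:rate}
(1-\eta)\sqrt{\epsilon_{i;j+1}}\le(\Delta+\eta)\sqrt{\epsilon_{i;j}} .
\end{equation}
In particular, under the localization condition
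\begin{equation}\label{eq:loc}
\tau\bigl(\sqrt{\theta_{i;j}\epsilon_{i;j}}+\delta_{i;j}\epsilon_{i;j}\bigr)<1,
\end{equation}
we have the estimate of \cite[Theorem~3.2]{CBPS}:
\begin{equation}\label{eq:cbps}
\epsilon_{i;j+1}\le
\left[\frac{\Delta+\tau\sqrt{\theta_{i;j}\epsilon_{i;j}}}
{1-\tau\bigl(\sqrt{\theta_{i;j}\epsilon_{i;j}}+\delta_{i;j}\epsilon_{i;j}\bigr)}
\right]^2\epsilon_{i;j}.
\end{equation}
\end{theorem}

\begin{proof}
The matrix $T=A^{1/2}BA^{1/2}$ is positive definite on $\mathcal R$ and has the
same nonzero eigenvalues as $K_{i;j}M=(K_{i;j}SVA^{1/2})(A^{1/2}V^HS)$. So its
eigenvalues on $\mathcal R$ lie in $[\gamma,\Gamma]$. The vector $w=A^{1/2}Bx$
satisfies
$\|w\|^2=u_{i;j}^HSK_{i;j}MK_{i;j}Su_{i;j}\le\theta_{i;j}$.

Take $z=x-\tau Br=x-\tau BAx+\tau\epsilon Bx$. By \eqref{eq:rich} and
$x^HBx>0$,
\begin{align*}
\|A^{1/2}z\|&=\|(I-\tau T)v+\tau\epsilon w\|\le(\Delta+\eta)\sqrt\epsilon,\\
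|x^Hz|&=|1+\tau\epsilon\,x^HBx-\tau w^Hv|\ge1-\eta .
\end{align*}
Now \eqref{eq:key} gives \eqref{eq:rate}. Under \eqref{eq:loc}, replacing
$1-\eta$ by the positive number $1-\eta-\tau\delta_{i;j}\epsilon$ gives
\eqref{eq:cbps}.
\end{proof}

\begin{remark}
The constant $\delta_{i;j}$ is therefore not needed: $\eta<1$ already gives
$\epsilon'\le[(\Delta+\eta)/(1-\eta)]^2\epsilon$. Since $\epsilon'\le\epsilon$,
\eqref{eq:rate} also gives $\epsilon'\le(\Delta+2\eta)^2\epsilon$ with no
localization condition.
\end{remark}

\section{An asymptotically optimal preconditioner}\label{sec:opt}

Now let
\begin{equation}\label{eq:si}
K_{i;j}=(H-\beta_{i;j}S)^{-1},
\end{equation}
where $\beta_{i;j}<\lambda_i$ is not an eigenvalue. With
$s=\lambda_i-\beta_{i;j}>0$ we have $B=(A+sI)^{-1}$, so $K_{i;j}$ is
effectively positive definite. Its condition number $\kappa(B)=1+L/s$ is
unbounded as $s\to0$. Hence the convergence statement of
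Theorem~\ref{thm:conv} does not apply to shifts that tend to $\lambda_i$.
Neither does \cite[Theorem~3.1]{CBPS}, although it is invoked for such shifts
in the proof of \cite[Theorem~4.1]{CBPS}. Lemma~\ref{lem:key} supplies the
missing step. The bound below is a simple relative of the classical ones for
inverse iteration; compare \cite[Theorem~1.1.1]{Kny}.

\begin{theorem}\label{thm:si}
For the preconditioners \eqref{eq:si},
\begin{equation}\label{eq:sibound}
\epsilon_{i;j+1}\le
\Bigl(\frac{\lambda_{i;j}-\beta_{i;j}}{\lambda_+-\beta_{i;j}}\Bigr)^2
\epsilon_{i;j}.
\end{equation}
If $\lambda_{i;0}<\lambda_+$ and the shifts are bounded below, then
$\lambda_{i;j}\to\lambda_i$. If moreover $\beta_{i;j}\to\lambda_i$, the
convergence is superlinear.
\end{theorem}

\begin{proof}
Since $Br=x-(\epsilon+s)Bx$, we may take $z=Bx$ in \eqref{eq:key}. We have
$\|A^{1/2}z\|=\|Bv\|\le\sqrt\epsilon/(g+s)$ and, by Cauchy--Schwarz,
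$x^Hz\ge1/(x^HB^{-1}x)=1/(\epsilon+s)$. This proves \eqref{eq:sibound}. The
ratio $(\epsilon+s)/(g+s)$ stays away from $1$ when
$\epsilon\le\epsilon_{i;0}<g$ and $s$ is bounded. It tends to zero when
$\epsilon$ and $s$ do.
\end{proof}

For completeness we recover \cite[Theorem~4.1]{CBPS}. Put
$\Delta_{i;j}=\epsilon_{i;j}/(g-\epsilon_{i;j})$ and
$\Delta_i=(\lambda_i-\lambda_{i-1})/g$, with $\Delta_1=\infty$.

\begin{corollary}\label{cor:shift}
Let $K_{i;j}=(H-\beta_{i;j}S)^{-1}$ with
$\beta_{i;j}=\lambda_{i;j}-c\|r_{i;j}\|_{S^{-1}}$. Suppose that, for all $j$,
\[
0<\Delta_{i;j}<\min\Bigl\{\frac{\Delta_i^2}4,\frac1{10}\Bigr\},\qquad
3\sqrt{\Delta_{i;j}}<c\le
\frac{\sqrt{\epsilon_{i;j}(g-\epsilon_{i;j})}}{\|r_{i;j}\|_{S^{-1}}} .
\]
(In \cite{CBPS}, $c$ is the infimum of the last expression.) Then
$\epsilon_{i;j+1}\le\epsilon_{i;j}^2/g$, and
\begin{itemize}
\item[(a)] $\beta_{i;j}<\lambda_i$ and $K_{i;j}$ is effectively positive definite;
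\item[(b)] $\beta_{i;j}\to\lambda_i$;
\item[(c)] the localization condition \eqref{eq:loc} holds;
\item[(d)] $\Delta+\tau\sqrt{\theta_{i;j}\epsilon_{i;j}}\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
The hypotheses give $0<\epsilon<g$. From $A^2\ge gA$ we get Temple's inequality
$\|r\|^2\ge\epsilon(g-\epsilon)$. So $s=c\|r\|-\epsilon$ satisfies
\[
2\epsilon<s<g\sqrt{\Delta_{i;j}}<g\Delta_i/2 .
\]
Thus $\beta_{i;j}<\lambda_i$, and $\lambda_i$ is the eigenvalue nearest to
$\beta_{i;j}$. This gives (a) and $\delta_{i;j}=1/s$. By \eqref{eq:sibound},
$\epsilon'\le(c\|r\|/g)^2\epsilon\le\epsilon^2/g$. Hence $\epsilon$,
$\Delta_{i;j}$ and $s$ tend to zero, which gives (b).

Next, $\gamma=g/(g+s)$, $\Gamma=L/(L+s)<1$, and
$\theta_{i;j}=\|AB^2\|\le\Gamma/(g+s)=\Gamma\gamma/g$. Since
$\tau^2\Gamma\gamma\le1$, it follows that
\[
\eta\le\sqrt{\epsilon/g}\le\sqrt{\Delta_{i;j}}<\tfrac13,\qquad
\tau\le\frac1\gamma=1+\frac sg<\tfrac43,\qquad
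\Delta\le\frac{1-\gamma}{1+\gamma}\le\frac{s}{2g}.
\]
Therefore $\eta+\tau\delta_{i;j}\epsilon<\frac13+\frac43\cdot\frac12=1$, which
is (c), and $\Delta+\eta\to0$, which is (d).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For effectively positive definite preconditioners, the convergence theory of
PSD-id in \cite{CBPS} follows from the single inequality
$\sqrt{\epsilon'}\,|x^Hz|\le\|A^{1/2}z\|$. The trial vector $x-t\Pi Br$ gives
the convergence theorem, $x-\tau Br$ gives the estimate of Samokish type, and
$Bx$ handles shift-and-invert preconditioners with shifts below $\lambda_i$.
The analysis assumes exact deflation and exact arithmetic, and it does not
cover block iterations.

\end{document}
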